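# The Price of Truthfulness in the $m$-Capacitated Facility Location Problem with Bayesian Agents: $l_p$ Costs on the Line, in Euclidean Spaces, and on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the loss caused by truthfulness in the $m$-Capacitated Facility Location Problem depends on the objective and on the underlying space. Agents are drawn independently from a known prior, assignments are binding, and the number of agents tends to infinity while the percentage capacities stay fixed.

We introduce the *Ticket Mechanisms*, which use no money and are truthful in expectation at every profile. For the $l_p$ cost with $1\le p<\infty$, and every non-degenerate prior with finite $p$-th moment, some Ticket Mechanism has limit Bayesian approximation ratio $O(1)$ on the line, $O(\sqrt p)$ in Euclidean space, and $O(p)$ in any unbounded connected Polish metric space. The constants are very large but absolute: they do not depend on $p$, $m$, the capacities, the prior, or the dimension.

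These rates are essentially optimal. There are instances on which every mechanism that is truthful in expectation has ratio $\Omega(p)$ on a tree, and $\Omega(\sqrt{p/\log p})$ in a Euclidean space of large dimension. For the Maximum Cost, ratio $2$ is attainable on the line. On trees the best ratio is logarithmic in the quotient of the total and the smallest capacity, where the upper bound assumes spare capacity and a compact connected support.

## 1. Introduction

A planner who locates facilities usually learns where the users are from the users themselves. Without payments, reliable reports come at some loss of efficiency, which the approximation ratio measures (Procaccia & Tennenholtz, 2013).

In the $m$-Capacitated Facility Location Problem ($m$-CFLP), each facility has a limited number of seats, so the planner also decides who is served where (Aziz et al., 2020). An agent may then lie either to move a facility or to take another agent's seat. In the worst case this is expensive. Already on the line, with equal capacities and no spare seats, deterministic anonymous truthful mechanisms have a Social Cost ratio linear in the number of agents (Auricchio, Wang, & Zhang, 2024).

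Auricchio, Zhang, and Zhang (2023) proposed drawing the agents from a known distribution and studying the ratio of expected costs in a large population. Using Optimal Transport, they computed this limit for their Extended Ranking Mechanisms (ERMs) on the line, under the Social, $l_p$, and Maximum Costs. The limit is finite, but it can be large. With equal capacities, no spare seats and a uniform prior, the best ERM has Social Cost ratio $m$.

This leaves two questions. Is such a loss due to truthfulness, or only to the class of mechanisms? And what happens in higher dimension, which they list as future work? We answer both by bounding the best ratio over *all* mechanisms that are truthful in expectation.

### 1.1 Our Contribution and Structure of the Paper

The table summarizes the results. Here $L$ is, up to an additive constant, the logarithm of the total capacity divided by the smallest one.

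| Space | $l_p$ cost, upper | $l_p$ cost, lower | Maximum Cost, upper | Maximum Cost, lower |
|---|---|---|---|---|
| Line | $O(1)$ | $1$ | $2$ | $1$ |
| Euclidean | $O(\sqrt p)$ | $\Omega(\sqrt{p/\log p})$ | $O(\sqrt L)$ | $\Omega(\sqrt{L/\log L})$ |
| Unbounded, connected | $O(p)$ | $\Omega(p)$ | $O(L)$ | $\Omega(L)$ |

The upper bounds for finite $p$ hold for every non-degenerate prior with finite $p$-th moment. Off the line, those for the Maximum Cost require spare capacity and a compact connected support. The Euclidean lower bounds use a growing dimension, and those in the last row hold on a tree.

In Section 3, we define the Ticket Mechanisms. Each agent receives the ticket it prefers from a fixed menu, where a ticket is a lottery over the facilities and the positions of the facilities are themselves random.

In Section 4, we construct good menus. A facility in excess demand is made less attractive by randomizing its position, which acts as a price paid in distance. A small share of its applicants is also sent elsewhere. Prices may build up along chains of facilities, and the geometry decides how fast. The increments add up in a general space, add up in squares in a Euclidean space, and can be prevented from accumulating on the line.

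In Section 5, we show that this build-up is unavoidable on trees and in high dimension.

Unlike the ERMs, our mechanisms are randomized and may assign an agent to a facility that is not the closest. The menus come from a fixed point theorem and the constants are enormous. The results therefore identify growth rates rather than practical procedures.

### 1.2 Related Work

For uncapacitated facilities on the line, Fotakis and Tzamos (2014) ruled out bounded ratios for deterministic anonymous mechanisms when $m\ge3$. Aziz, Mackenzie, and Suzuki (2026) recently obtained a constant Social Cost ratio for $m=3$ by randomization. For one facility, $l_p$ costs are studied by Feigenbaum, Sethuraman, and Ye (2017), Chan, Lin, and Wang (2026), and Hastings (2026).

The worst-case theory of the $m$-CFLP is developed by Aziz et al. (2020), Walsh (2022), and Auricchio, Wang, and Zhang (2024). The closest work is that of Auricchio, Zhang, and Zhang (2023), whose model, performance measure and transport viewpoint we adopt. We know of no published result that determines the dependence of the best truthful ratio on $p$ for the $m$-CFLP.

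When positions are fixed, Caragiannis et al. (2016) showed that extra capacity greatly improves Serial Dictatorship. We exploit a similar slack, but no capacity is ever exceeded. Charikar et al. (2026) proved a $2^{\Omega(\sqrt{\log n})}$ lower bound for truthful ordinal matching by letting agents impersonate neighbouring groups of geometrically varying size. Our lower bounds use the same kind of deviation, but must also handle a designer who sees positions and moves facilities.

Several other ideas are borrowed:

- market-clearing lotteries obtained from a fixed point (Hylland & Zeckhauser, 1979);
- degraded service as a substitute for payments (Hartline & Roughgarden, 2008);
- the link between envy-freeness and truthfulness in large markets (Azevedo & Budish, 2019);
- cutting at a random offset (Hochbaum & Maass, 1985).

Theorem 3(i) is a direct adaptation of the Equal Cost mechanism of Fotakis and Tzamos (2013).

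## 2. Preliminaries

**The $m$-Capacitated Facility Location Problem.** Let $(\mathcal X,d)$ be a complete separable metric space. The percentage capacities are positive rationals $q_1,\dots,q_m$ with $|q|:=\sum_jq_j\ge1$. The number of agents $n$ ranges over the integers for which every $nq_j$ is an integer.

A *facility location* consists of $m$ points of $\mathcal X$ and an assignment that sends at most $nq_j$ agents to facility $j$. The cost $d_i$ of agent $i$ is its distance from its assigned facility. We set

$$C_p=\Big(\frac1n\sum_id_i^p\Big)^{1/p},\qquad C_\infty=\max_id_i,\qquad L=20+\ln\frac{|q|}{\min_jq_j},$$

and write $OPT_p$ for the infimum of $C_p$. Thus $C_1$ is the Social Cost and $C_\infty$ is the Maximum Cost.

**Bayesian Mechanism Design.** The positions are i.i.d. with law $\mu$. For each $n$, a mechanism maps reports to a random facility location, and it may depend on $\mu$, $q$ and $p$. It is *truthful* if reporting the true position minimizes every agent's expected cost, whatever the others report. The expectation is over the mechanism's randomness only, so this implies Bayesian truthfulness. The limit Bayesian approximation ratio is

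$$B_p=\limsup_{n\to\infty}\frac{\mathbb E[C_p]}{\mathbb E[OPT_p]}.$$

**Optimal Transport.** A *plan* consists of *anchors* $y_1,\dots,y_m\in\mathcal X$ and a random pair $(X,J)$ with $X\sim\mu$ and $\Pr(J=j)\le q_j$. Its cost is $\|w\|_p$, where $w=d(X,y_J)$. Let $\omega_p$ be the infimum of this cost over all plans, and let $W_p$ be the Wasserstein distance.

**Basic Assumptions.** For $p<\infty$, we assume that $\mu$ has finite $p$-th moment and is *non-degenerate*, meaning $\omega_p>0$. The latter holds whenever the support has more than $m$ points. We consider three classes of spaces, each with an exponent $r$:

- $r=\infty$ for the line;
- $r=2$ for Euclidean $\mathbb R^N$ with $N\ge2$;
- $r=1$ for any unbounded connected space.

The letter $C$ without a subscript denotes absolute constants.

**Lemma 1.** *For $p<\infty$, we have $\liminf_n\mathbb E[OPT_p]\ge\omega_p$.*

*Proof.* Let $\mu_n$ be the empirical measure of the agents. Composing a facility location with an optimal coupling of $\mu$ and $\mu_n$ gives a plan, so $\omega_p\le OPT_p+W_p(\mu_n,\mu)$. Almost surely $\mu_n\to\mu$ weakly (Varadarajan, 1958) and the $p$-th moments converge. Hence $W_p(\mu_n,\mu)\to0$ (Villani, 2009, Theorem 6.9), and Fatou's lemma concludes the proof. ∎

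## 3. The Ticket Mechanisms

A *menu* $(Q,P,\sigma)$ has three components. First, $Q_k$ is a probability measure with bounded support, which is the law of the position of facility $k$. Second, $P$ is a stochastic $m\times m$ matrix: *ticket* $j$ leads to facility $k$ with probability $P_{jk}$. An agent at $x$ therefore expects to pay

$$F_j(x)=\sum_kP_{jk}\int d(x,y)\,Q_k(dy)$$

for ticket $j$. Each $F_j$ is $1$-Lipschitz, and we set $u=\min_jF_j$. Third, $\sigma(x)$ is a probability vector, measurable in $x$, supported on the tickets with $F_j(x)=u(x)$.

The *demand* for ticket $j$ is $\alpha_j=\int\sigma_j\,d\mu$, and the *load* of facility $k$ is $\sum_j\alpha_jP_{jk}$. The menu is *feasible* if the load of each $k$ is at most $q_k$.

To define its cost, draw in turn $X\sim\mu$, a ticket $S\sim\sigma(X)$, a facility $J'$ from row $S$ of $P$, and $Y\sim Q_{J'}$. The *$p$-cost* of the menu is $\|d(X,Y)\|_p$.

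**Mechanism 1 (Ticket Mechanism).** Given a menu:

1. Draw the positions $Y_k\sim Q_k$ independently of everything else.
2. Take the agents in a fixed order. While no facility is full, an agent reporting $x$ gets a ticket $j\sim\sigma(x)$ and is assigned to $k$ with probability $P_{jk}$.
3. Once a facility is full, give the free seats to the remaining agents in a fixed order.

**Theorem 1.** *Every Ticket Mechanism is truthful and respects the capacities. If the menu is feasible and $p<\infty$, then $\limsup_n\mathbb E[C_p]$ is at most its $p$-cost. The same holds for $p=\infty$ if $\mu$ has bounded support and every load is strictly below its capacity.*

*Proof.* The capacities hold by construction. Whether an agent is served in step 2 depends only on earlier agents. In step 2 its report only selects a ticket, and a truthful report selects a best one. In step 3 its report is ignored. This proves truthfulness.

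Let $\tau_n$ be the number of agents served in step 2. For a feasible menu, the law of large numbers gives $\tau_n/n\to1$ in probability. An agent served in step 3 has a position independent of its seat. Hence, if $c$ is the $p$-cost of the menu,

$$\mathbb E[C_p^p]\le c^p+\mathbb E[1-\tau_n/n]\,\max_k\mathbb E[d(X,Y_k)^p]=c^p+o(1),$$

and Jensen's inequality applies. Under the hypotheses for $p=\infty$, all distances are bounded and $\tau_n=n$ with probability tending to one. ∎

## 4. The Bayesian Analysis of the Ticket Mechanisms

**Theorem 2.** *Let $1\le p<\infty$. Under the Basic Assumptions, for all $m$, $q$ and $\mu$, there is a Ticket Mechanism with*

$$B_p\le C\,\min\{p,L\}^{1/r}.$$

*In particular, $B_p\le C$ on the line.*

By Lemma 1 and Theorem 1, it suffices to apply the next result to a plan of cost at most $2\omega_p$. From now on, $s=\min\{p,L\}$.

**Proposition 1.** *For every plan of finite cost, there is a feasible menu whose $p$-cost is at most $Cs^{1/r}\|w\|_p$.*

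The proof occupies Sections 4.1 to 4.4 and does not need $q$ to be rational. It uses the parameters

$$\eta=10^{-5},\quad\varepsilon=2\eta,\quad K=\eta^{-2},\quad\delta=\eta^4,\quad\lambda=1-1/K,\quad\theta=\lambda^{p+1}.$$

### 4.1 Prices Paid in Distance

**Normalizing the plan.** On the line, first replace $(X,J)$ by the monotone coupling with the same law of $J$. This does not increase the cost (Santambrogio, 2015, Chapter 2). Let $I_j$ be the smallest closed interval carrying the law of $X$ given $J=j$, with $I_j=\{y_j\}$ if $j$ is unused. These intervals have disjoint interiors. Project $y_j$ onto $I_j$ and, unless $I_j$ is a point, move it slightly into the interior. This at most doubles the cost.

Next, in every space, add mass $q_j-\Pr(J=j)$ at $y_j$, assign it to $j$, and divide the whole measure by $|q|$. The cost of the plan is divided by $|q|^{1/p}$, and now

$$\Pr(J=j)=\nu_j:=q_j/|q|.$$

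A menu with loads at most $\nu_j$ for the new prior is feasible for the old one, and its $p$-cost grows by at most $|q|^{1/p}$. We may thus work with the new prior.

Write $d_{jk}=d(y_j,y_k)$, and $\|z\|_p=(\sum_j\nu_j|z_j|^p)^{1/p}$ for $z\in\mathbb R^m$. Since $\nu_j\ge e^{-L}$, we have $\max_j|z_j|\le e\|z\|_L$. Together with $L\ge20$, this gives

$$\|z\|_s\le\|z\|_p\le e\|z\|_s,\qquad\eta^{1/p}\le2\eta^{1/s}.\tag{1}$$

**The position lotteries.** For a *price* $t\ge0$, the law of facility $j$ is $0.9\,Q^{\rm in}+0.1\,Q^{\rm out}$. Both parts are the point mass at $y_j$ when $t=0$. For $t>0$ they are defined as follows.

- *Case $r=1$.* Since $\mathcal X$ is connected and unbounded, we can fix points $z_i$ with $d(y_j,z_i)=2^i$ for $i\in\mathbb Z$. Let $Q^{\rm in}$ be the point mass at $y_j$. If $2^i\le4t<2^{i+1}$, let $Q^{\rm out}$ be the lottery on $\{z_i,z_{i+1}\}$ whose mean distance from $y_j$ is $4t$.

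- *Case $r=2$.* There is an additional parameter $g$ in the closed unit ball $\mathbb B$. Let $\rho=\delta t/5$, let $Z$ be uniform on $\mathbb B$, and let $e_1$ be a fixed unit vector. Then $Q^{\rm in}$ is the law of $y_j+\rho(3g+Z)$, and $Q^{\rm out}$ is the law of $y_j+4te_1+\rho Z$.

- *Case $r=\infty$.* Use the same formulas in dimension one, and then round. The open intervals
$$U_k(t)=\operatorname{int}I_k\cap(y_k-\delta t/10,\;y_k+\delta t/10),\qquad k=1,\dots,m,$$
are disjoint and have length at most $\rho$. A point that falls in one of them is moved at random to one of its endpoints, preserving the mean. The resulting lottery gives no mass to any $U_k(t)$.

In all cases the lottery is $W_1$-continuous in its parameters. The part $Q^{\rm in}$ lies within $\delta t$ of $y_j$, and $Q^{\rm out}$ lies at distances between $2t$ and $8t$. So the expected distance of the facility from $y_j$ is at most $t$. By the triangle inequality, its expected distance from any point is at least $0.1(2-\delta)t\ge t/6$.

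Now give each facility a price $t_j$, and let $P$ be a stochastic matrix with all $P_{jj}\ge1-\varepsilon$. Define the *level* and the *detour* of ticket $j$ by

$$H_j=F_j(y_j),\qquad o_j=\sum_{k\ne j}P_{jk}(d_{jk}+t_k).$$

The preceding bounds give

$$H_j\le t_j+o_j,\qquad F_j(x)\ge t_j/7\quad\text{for all }x.\tag{2}$$

### 4.2 Clearing the Market

Let $\alpha$ be a nonnegative vector with $\alpha\le(1+\eta)\nu$ and $\sum_j\alpha_j\le1$. A flow $(f_{jk})_{j\ne k}\ge0$ has outflows ${\rm out}_j=\sum_kf_{jk}$ and inflows ${\rm in}_j=\sum_kf_{kj}$. We call it *admissible* for $\alpha$ if

$${\rm out}_j\le\min\{\varepsilon\alpha_j,(\alpha_j-\theta\nu_j)_+\},\qquad\alpha_j-{\rm out}_j+{\rm in}_j\le\nu_j.\tag{3}$$

Sending each surplus $(\alpha_j-\nu_j)_+$ to the facilities with a deficit is admissible. The cost of a flow is $\Phi(f)=(\sum f_{jk}d_{jk}^p)^{1/p}$.

**Lemma 2.** *There is a menu of the above form whose demand $\alpha$ satisfies the following.*

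*(a) $\alpha\le(1+\eta)\nu$.*

*(b) The numbers $f_{jk}=\alpha_jP_{jk}$, $j\ne k$, form a cheapest admissible flow, and $P_{jj}=1$ whenever $\alpha_j\le\theta\nu_j$. In particular, all loads are at most $\nu_j$.*

*(c) $t_j\ge o_j$, with equality unless $j$ is* saturated, *that is, $\alpha_j=(1+\eta)\nu_j$.*

*(d) The anchor $y_j$ minimizes $F_j$.*

*Proof.* Choose $T\ge\max d_{jk}$ so large that $\mu\{d(\cdot,y_k)\ge T/8\}<\min_j\nu_j$ for all $k$. Consider the compact convex set of tuples $(\alpha,P,t,g,v)$ in which $\alpha$ is a probability vector, $P$ is stochastic with $P_{jj}\ge1-\varepsilon$, $t\in[0,T]^m$, and $g,v\in\mathbb B^m$. The last two variables are omitted when $r=1$. On this set, $o_j\le2\varepsilon T$.

Map each tuple to all tuples $(\alpha',P',t',g',v')$ such that:

- $\alpha'=\int\sigma\,d\mu$ for some $\sigma$ supported on best tickets.
- $P'_{jk}=f_{jk}/\max\{\bar\alpha_j,\theta\nu_j\}$ for $j\ne k$. Here $\bar\alpha_j=\min\{\alpha_j,(1+\eta)\nu_j\}$, and $f$ is a cheapest admissible flow for $\bar\alpha$.
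- $t'_j$ maximizes $z\mapsto z\,(\alpha_j-(1+\eta)\nu_j)$ on $[o_j,T]$.
- $g_j'$ is the projection of $g_j+v_j$ onto $\mathbb B$.
- $v'_j$ is a subgradient of the convex function $F_j$ at $y_j$.

The values of this correspondence are nonempty and convex. We check that its graph is closed.

The functions $F_j$ vary continuously in the uniform norm. For $\alpha'$, take a weak limit of the rules $\sigma$ in $L^2(\mu)$. The condition $\int\sum_j\sigma_j(F_j-u)\,d\mu=0$ passes to the limit, and $\sigma$ can be corrected on a null set. For $P'$, only the right-hand side of a feasible linear program varies, so its optimal value is continuous. For $t'$, Berge's theorem applies. The map $g'$ is continuous, and subgradient inequalities pass to the limit.

Kakutani's theorem now gives a fixed point.

Suppose that $\alpha_j>(1+\eta)\nu_j$. Then $t_j=T$, and some $k$ has $\alpha_k<\nu_k$. For this $k$ we have $t_k=o_k$, so $H_k\le4\varepsilon T$. By (2), every $x$ that chooses $j$ satisfies

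$$T/7\le F_j(x)\le F_k(x)\le d(x,y_k)+4\varepsilon T.$$

Hence $d(x,y_k)\ge T/8$, and so $\alpha_j<\nu_j$, a contradiction. This proves (a). Then $\bar\alpha=\alpha$, and (b) and (c) follow.

For (d), note that ticket $j$ puts weight at least $0.8$ on the inner part of $Q_j$. If $r=1$, this is an atom at $y_j$, which proves the claim. If $t_j=0$, then $o_j=0$ and $H_j=0$, so the claim holds again.

Otherwise, suppose that $v_j\ne0$. The fixed point condition forces $g_j=v_j/|v_j|$. Every point $Y$ of the inner part then satisfies $\langle Y-y_j,g_j\rangle\ge|Y-y_j|/2>0$. On the line this remains true after rounding. So the derivative of $F_j$ at $y_j$ in direction $g_j$ is at most $-0.4+0.2<0$. But this derivative is at least $\langle v_j,g_j\rangle>0$. Hence $v_j=0$. ∎

We fix this menu for the rest of the proof. By (2), (b) and (c),

$$t_j/7\le H_j\le2t_j,\qquad t_j=0\ \text{ whenever }\alpha_j\le\theta\nu_j.\tag{4}$$

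Ticket $j$ puts weight at least $0.8$ within $\delta t_j$ of $y_j$. Therefore $F_j(x)-H_j\ge0.6\,d(x,y_j)-2\delta t_j$, which gives

$$d(x,y_j)\le2(F_j(x)-H_j)+4\delta t_j.\tag{5}$$

Finally, we couple the plan with the menu by drawing $(X,J)$ and then $S\sim\sigma(X)$. Thus $J$ has law $\nu$ and $S$ has law $\alpha$.

### 4.3 The Detours Are Small

Sending each surplus directly to a deficit may require very long moves, which an $l_p$ cost punishes. We pass the surplus along in short relays instead. Set $\tau=((p+1)/K)^{1/p}$.

**Lemma 3.** *The flow $f$ of the menu and its detours satisfy*

$$\Phi(f)\le6K\|w\|_p+(10\eta^2+4\tau)\|t\|_p,\qquad\|o\|_p\le12K\|w\|_p+60\,\eta^{1+1/p}\|t\|_p.$$

*Proof.* If $t_k>0$, then $\alpha_k>\theta\nu_k$ by (4). Condition (3) then gives ${\rm in}_k\le(1-\theta)\nu_k\le(p+1)\nu_k/K$. So every admissible flow $f'$ satisfies

$$\Big(\sum f'_{jk}t_k^p\Big)^{1/p}\le\tau\|t\|_p.\tag{6}$$

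We now construct one cheap admissible flow.

**The walks.** Start a mass $(\alpha_j-\nu_j)_+$ of walkers at each $j$. A *step* from $j$ draws $(X,J,S)$ conditionally on $S=j$ and moves to $J$. On arriving at $k$, a walker continues with probability $\min\{1,\alpha_k/\nu_k\}$, which we call a *pass*. Otherwise it stops.

The total mass of steps leaving each $j$ is at most $\alpha_j$. Indeed, suppose this holds when only the first $i$ steps of every walk are counted. These steps bring mass at most $\nu_k$ to each $k$. So the first $i+1$ steps leave $k$ with mass at most $(\alpha_k-\nu_k)_++\min\{\alpha_k,\nu_k\}=\alpha_k$.

It follows that almost every walk is finite, and that the total measure of the steps is dominated by the law of $(X,J,S)$. Moreover, the mass passing through $k$ is at most $\min\{\alpha_k,\nu_k\}$, and the mass stopping at $k$ is at most $(\nu_k-\alpha_k)_+$.

**The relays.** Call $k$ *busy* if $\alpha_k\ge\lambda^p\nu_k$, and *idle* otherwise. Number the passes of a walk through busy facilities. Cut the walk at those passes whose number lies in an independent, uniformly random residue class modulo $K$. Let $f'_{jk}$ be the mass of the resulting pieces that run from $j$ to $k\ne j$.

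The flow $f'$ is admissible. Nothing leaves an idle facility. For a busy one,

$${\rm out}_j\le(\alpha_j-\nu_j)_++\min\{\alpha_j,\nu_j\}/K.$$

The right-hand side is at most $\varepsilon\alpha_j$. It is also at most $\alpha_j-\theta\nu_j$, because $\theta\nu_j\le\lambda\min\{\alpha_j,\nu_j\}$. The second condition in (3) follows from the bounds on the starting and stopping masses.

**The length of a piece.** We have $F_S(X)\le F_J(X)\le H_J+w$. Hence (5) gives

$$d(y_S,y_J)\le2(H_J-H_S)+\xi,\qquad\text{where }\xi=3w+4\delta t_S.$$

The levels telescope along a piece. By (4), a piece from $j$ to $k$ whose steps have values $\xi_i$ therefore satisfies

$$d_{jk}\le\sum_i\xi_i+4t_k.\tag{7}$$

Let $R_i$ be the number of passes through idle facilities inside the piece after step $i$. The steps followed by such a pass have distinct values of $R_i$, and there are at most $K$ other steps. So $\sum_i\lambda^{R_i}\le2K$, and Hölder's inequality gives

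$$\Big(\sum_i\xi_i\Big)^p\le(2K)^{p-1}\sum_i\xi_i^p\,\lambda^{-(p-1)R_i}.$$

A walker continues at an idle facility with probability less than $\lambda^p$. Conditionally on the walk up to and including step $i$, we thus have $\Pr(R_i\ge a)\le\lambda^{pa}$. The conditional mean of $\lambda^{-(p-1)R_i}$ is then at most $\sum_{a\ge0}\lambda^a=K$.

We sum over all pieces and use the domination of the step measure. The integral of $(\sum_i\xi_i)^p$ is at most $(2K)^p\|\xi\|_p^p$, and $\|\xi\|_p\le3\|w\|_p+5\delta\|t\|_p$. By (6), (7) and Minkowski's inequality, $f'$ obeys the first bound of the lemma. So does the cheapest flow $f$.

**The detours.** By Hölder's inequality, $o_j^p\le\varepsilon^{p-1}\sum_{k\ne j}P_{jk}(d_{jk}+t_k)^p$. By Lemma 2(b), $\nu_jP_{jk}\le f_{jk}/\theta$ for $k\ne j$. Since $\theta^{-1/p}\le2$, inequality (6) gives

$$\|o\|_p\le2\varepsilon^{1-1/p}\big(\Phi(f)+\tau\|t\|_p\big).$$

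Finally, $\varepsilon^{1-1/p}\tau=2\eta\,((p+1)\eta/2)^{1/p}\le4\eta^{1+1/p}$ and $\eta^2\le\eta^{1+1/p}$. The second bound follows. ∎

### 4.4 How Prices Accumulate

The three geometries differ in the next lemma. Set $\beta=\delta/2000$ and $A=3/\beta$.

**Lemma 4.** *Almost surely, $u(X)\le\big(H_J^r+(Aw)^r\big)^{1/r}$. For $r=\infty$, the right-hand side means $\max\{H_J,Aw\}$.*

*Proof.* Write $x=X$, $j=J$ and $t=t_j$. We always have $u(x)\le H_j+w$. This settles the cases $r=1$ and $w=0$. If $w\ge\beta t$, it gives $u(x)\le2t+w\le Aw$. So assume $0<w<\beta t$.

If some $k$ has $t_k\le t/200$ and $d_{jk}\le t/10$, then

$$u(x)\le w+d_{jk}+2t_k<t/7\le H_j.$$

We may therefore assume that, for every $k$, either $t_k>t/200$ or $Q_k$ lies at distance at least $t/10-8t/200=0.06\,t$ from $y_j$.

**The line.** The interval $U_j(t/200)$ equals $\operatorname{int}I_j\cap(y_j-\beta t,y_j+\beta t)$. It contains $y_j$, and its closure contains $x$. No $Q_k$ gives it mass: this holds by the rounding if $t_k>t/200$, and by distance otherwise. So $F_j$ is affine on this interval. As $F_j$ is minimized at the interior point $y_j$, it is constant there. Thus $u(x)\le F_j(x)=H_j$.

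**Euclidean space.** The mean of $1/|\cdot|$ over a ball of given radius is largest when the ball is centred at the origin. Hence, for any vector $a$,

$$\mathbb E\,|a+\rho Z|^{-1}\le\frac{N}{(N-1)\rho}\le\frac2\rho.$$

Under either alternative for $k$, it follows that $\int|y-y_j|^{-1}Q_k(dy)\le1/(\beta t)$. In particular, $F_j$ is differentiable at $y_j$, and its gradient vanishes there by Lemma 2(d). Now integrate the inequality

$$|a+z|\le|a|+\frac{\langle a,z\rangle}{|a|}+\frac{|z|^2}{2|a|}$$

with $a=y_j-y$ and $z=x-y_j$. We obtain $F_j(x)\le H_j+w^2/(2\beta t)$. Squaring, and using $H_j\le2t$ and $w<\beta t$, gives

$$F_j(x)^2\le H_j^2+(2/\beta+1/4)\,w^2\le H_j^2+A^2w^2.\qquad∎$$

*Proof of Proposition 1.* We first show that

$$\|H\|_s\le Cs^{1/r}\|w\|_p.\tag{8}$$

We may assume $\|H\|_s>120K\|w\|_p/\eta$. Let $H'$ equal $H$ on the unsaturated facilities and zero on the others. By (4) and Lemma 2(c), $H'\le2o$. Lemma 3, (1) and (4) give

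$$\|H'\|_s\le24K\|w\|_p+1680\,e\,\eta\cdot\eta^{1/s}\|H\|_s\le\tfrac14\,\eta^{1/s}\|H\|_s.$$

So the saturated facilities carry a fraction at least $1-\eta/4$ of $\|H\|_s^s$. By Lemma 2(d), $u(X)\ge H_S$. Therefore

$$\|u(X)\|_s^s\ge\sum_j\alpha_jH_j^s\ge(1+\eta)(1-\eta/4)\|H\|_s^s\ge(1+\eta/2)\|H\|_s^s.$$

Let $\kappa=\min\{r,s\}$. Lemma 4 gives $u(X)^\kappa\le H_J^\kappa+(Aw)^\kappa$. Minkowski's inequality with exponent $s/\kappa$ then yields

$$(1+\eta/2)^{\kappa/s}\|H\|_s^\kappa\le\|H\|_s^\kappa+A^\kappa\|w\|_p^\kappa.$$

Since $(1+\eta/2)^{\kappa/s}-1\ge\eta\kappa/(3s)$, we get

$$\|H\|_s\le\frac{3A}{\eta}\Big(\frac s\kappa\Big)^{1/\kappa}\|w\|_p\le\frac{3A}{\eta}\,s^{1/r}\|w\|_p,$$

which is (8).

It remains to bound the realized distance. We have

$$d(X,Y)\le d(X,y_S)+d(y_S,y_{J'})+8t_{J'}.$$

The first term is at most $F_S(X)+H_S\le2u(X)\le2(H_J+w)$. The second has $p$-norm $\Phi(f)$. The third has $p$-norm at most $8\|t\|_p$, because the loads are at most $\nu$. By Lemma 3, (1), (4) and (8), the total is at most $Cs^{1/r}\|w\|_p$. ∎

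### 4.5 Extending to the Maximum Cost

**Theorem 3.**

*(i) On the line, for all capacities, there is a truthful mechanism with $C_\infty\le2\,OPT_\infty$ at every profile.*

*(ii) Let $r\in\{1,2\}$ and $|q|>1$. If the support of $\mu$ is compact, connected and not a single point, then some Ticket Mechanism has $B_\infty\le CL^{1/r}$.*

*Proof.* (i) Choose a capacity-respecting assignment that minimizes the largest diameter $\ell$ of a group of reports, so that $\ell=2\,OPT_\infty$. Let $a_j$ be the leftmost report of group $j$, and place facility $j$ at $a_j$ or $a_j+\ell$ with equal probability. Every truthful agent pays at most $\ell$, and pays $\ell/2$ in expectation.

Suppose that a lie leads to the interval $[a',a'+\ell']$, at distance $z$ from the liar's true position. Its expected cost is then $\ell'/2+z$. The same assignment, applied with its true position, shows that $\ell\le\ell'+z$. So the lie does not help.

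(ii) For each finite $p$, take a plan of cost at most $2\omega_p$ and move its anchors to nearest points of the support. This at most doubles the cost. By compactness, a subsequence of these plans converges as $p\to\infty$. By Lemma 1, the limit plan has

$$c:=\|w\|_\infty\le4\sup_p\omega_p\le4\liminf_n\mathbb E[OPT_\infty].$$

The closed balls of radius $c$ around the anchors cover the connected support. Hence the graph joining anchors at distance at most $2c$ is connected.

Some facility is not full, since $|q|>1$. A full facility adjacent to one that is not can pass it a small share of its agents, leaving neither full. We repeat this until no facility is full. No agent moves twice, so the new plan has $\|w\|_\infty\le3c$. It also respects the capacities $(1-\gamma)q$ for some $\gamma>0$, and these have the same value of $L$.

Apply Proposition 1 to this plan and these capacities for every $p\ge L$. By (4) and (8), the prices are bounded uniformly in $p$. Along a subsequence, $P$, $t$ and $g$ converge, and $\sigma$ converges weakly in $L^2(\mu)$. As in Lemma 2, the limit is a menu, and its loads are at most $(1-\gamma)q$.

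For each fixed $p'$, the $p'$-cost passes to the limit and is at most $CL^{1/r}c$. So the same bound holds for the $\infty$-cost, and Theorem 1 applies. ∎

## 5. The Optimal Growth of the Ratio

The following bounds hold for all truthful mechanisms, including those that know the prior.

**Theorem 4.** *For every integer $R\ge1$, there are two instances with $|q|=2$ and compact connected support, on which every truthful mechanism has $B_p\ge R/11$ in the following ranges, both of which include $p=\infty$.*

*(i) The first instance lies on the infinite $1024$-ary tree with unit edges and has $L=O(R)$. The bound holds for $p\ge21R$.*

*(ii) The second lies in a Euclidean space whose dimension depends on $R$, and has $L=O(R^2\ln(2R))$. The bound holds for $p\ge14R^2\ln(96R)$.*

Taking $R$ as large as possible gives the lower bounds in the table. Since $\ln m\le L$, the Maximum Cost ratio on trees is also $\Omega(\log m)$.

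*Proof.* **The instances.** Let $V_k$ be the set of vertices at depth $k$ of a rooted $b$-ary tree, and write $v'$ for the parent of $v$. We use the depths $0,\dots,h$.

In (i), take $b=1024$ and $h=2R+1$. In (ii), take $b=(96R)^2$ and $h=6R^2+1$. In (ii), the space has one coordinate for each non-root vertex. The root is the origin, $v=v'+e_v$, and edges are segments. In both cases, the hypothesis on $p$ gives $p\ge h\ln b$.

Let $\mu_k=b^{-k}/(2\sum_{i=1}^hb^{-i})$ for $k=1,\dots,h$. The prior spreads mass $\mu_k$ uniformly over $V_k$. It spreads a further mass $\mu_k$ uniformly over the edges between $V_{k-1}$ and $V_k$.

Each vertex of $V_{k-1}$ has one facility of *rank* $k$, with capacity $4\mu_k/b^{k-1}$. This is twice the mass of its children and of the edges leading to them. Then $|q|=2$, $\mu_h\ge b^{-h}$ and $L=O(h\ln b)$.

With probability tending to one, each facility can sit at its vertex and serve these agents. Since the support is bounded, $\mathbb E[OPT_p]\le1+o(1)$.

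**Typical profiles.** Let $G$ be the event that each vertex $v\in V_1\cup\dots\cup V_h$ hosts at most $2n\mu(v)$ agents. Let $G_i$ be the event that each hosts at most $2n\mu(v)-1$ agents other than $i$. Then $G_i$ implies $G$, and $\Pr(G_i)\ge1/2$ for large $n$.

Let $\mathbb E_k$ denote expectation in the following experiment. Pick an agent $i$ uniformly and place it at a uniform $v\in V_k$. Draw the other agents conditionally on $G_i$, and run the mechanism. Let $Y$ be the position of the facility assigned to $i$.

For any nonnegative quantity $\phi_i$ attached to agent $i$,

$$\mathbb E_k[\phi_i]\le\frac2{n\mu_k}\,\mathbb E\Big[\mathbf 1_G\sum_{i:\,x_i\in V_k}\phi_i\Big].\tag{9}$$

Set $u_k=\mathbb E_k[d(v,Y)]$. An agent at $v'$ may report $v$, and the parent of a uniform vertex is uniform. So truthfulness gives

$$u_{k-1}\le\mathbb E_k[d(v',Y)],\qquad k=2,\dots,h.\tag{10}$$

**Few facilities lie beyond their agents.** For $v\in V_k$ and a point $y$, define $\psi(v,y)\in[0,1]$ as follows. In (i), it is $1$ if $y$ lies in the component containing $v$ of the tree with $v'$ removed, and $0$ otherwise. In (ii), it is $|y_v|/(\sum_{z\in V_k}y_z^2)^{1/2}$, with $0/0=0$. In both cases,

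$$\sum_{v\in V_k}\psi(v,y)^2\le1.$$

There are at most $2b^{k-1}$ facilities of rank at most $k$. By the Cauchy–Schwarz inequality, their positions $Y_j$ always satisfy

$$\sum_{v\in V_k}\max_j\psi(v,Y_j)\le b^k\sqrt{2/b}.$$

The facilities of higher rank have at most $8n\mu_k/b$ seats in total. So, on $G$, the sum of $\psi$ over the agents in $V_k$ and their assigned facilities is at most

$$2n\mu_k\sqrt{2/b}+8n\mu_k/b\le4n\mu_k/\sqrt b.$$

By (9), we conclude that

$$\mathbb E_k[\psi(v,Y)]\le8/\sqrt b.\tag{11}$$

**Costs grow with the depth.** Write $a=d(v,y)$ and $a'=d(v',y)$.

In (i), we have $a-a'\ge1-2\psi(v,y)$. Then (10) and (11) give $u_k\ge u_{k-1}+1/2$, and hence $u_h\ge R$.

In (ii), we have $a^2-a'^2=1-2y_v$. Moreover, $a'\le a+1$ and $a'^2\ge\sum_{z\in V_k}y_z^2$. Therefore

$$a-a'=\frac{1-2y_v}{a+a'}\ge\frac1{2a+1}-2\psi(v,y).$$

If $u_k$ is finite, then (10), (11) and Jensen's inequality give

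$$u_k-u_{k-1}\ge\frac1{2u_k+1}-\frac1{6R}.$$

Suppose that $u_h<R$. Downward induction shows that every increment is at least $1/(6R)$. Then $u_h\ge(h-1)/(6R)=R$, a contradiction. So $u_h\ge R$ in this case too.

**The cost of the mechanism.** On $G$, at most $2n\mu_h$ agents lie in $V_h$. By (9) and Hölder's inequality,

$$R\le u_h\le\frac2{\mu_h}(2\mu_h)^{1-1/p}\,\mathbb E[C_p]\le4b^{h/p}\,\mathbb E[C_p]\le4e\,\mathbb E[C_p].$$

Since $4e<11$ and $\mathbb E[OPT_p]\le1+o(1)$, the theorem follows. ∎

## 6. Conclusion and Future Works

With a known prior and a large population, truthfulness in expectation costs only an absolute constant factor in the $m$-CFLP on the line, uniformly over all $l_p$ costs. The loss grows as $p^{1/2+o(1)}$ over Euclidean spaces of arbitrary dimension, and linearly in $p$ on trees.

Several questions remain. The Euclidean bounds differ by a factor $\sqrt{\log p}$. In a fixed dimension $N\ge2$ we prove only $O(\sqrt p)$, and a bound depending on $N$ alone may hold. Theorem 4 uses truthfulness at every profile, and we do not claim it for mechanisms that are truthful only in the Bayesian sense. Finally, it would be useful to have efficiently computable menus with moderate constants.
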